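\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathfrak b}

\title{Policy Improvement for Controlled Stochastic SIS Dynamics:\\ Convergence Rates and a Threshold in the Attack Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact Policy Improvement Algorithm (PIA) for the cyber risk control problem of Na, Jin, Xu and Yang: a Susceptible-Infected-Susceptible (SIS) diffusion on $(0,1)$ with quadratic control costs and an unbounded mitigation rate. Their exponential convergence theorem assumes a bounded drift-to-volatility ratio, which the model does not have, and its proof needs a large discount rate. We remove both conditions, for every Lipschitz initial policy that gives full protection near zero infection. The PIA converges exponentially on compact sets for all parameter values. Unless the external attack rate $\alpha$ equals a single threshold $\alpha_c$, the error on compact sets after $n$ steps is eventually below $\exp(-\lambda^n)$ for every $\lambda<2$. For $\alpha$ outside an interval $[\alpha_0,\alpha_c]$, the convergence is quadratic in the $C^1$ norm on the whole state space. Uniform convergence fails for $\alpha_0<\alpha<\alpha_c$, and the uniform rate is exactly exponential when $\alpha=\alpha_c>\alpha_0$.
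\end{abstract}

\section{Introduction}

Malware spreads through a network much as a disease spreads through a population, and SIS models are now common in the study of cyber risk \citep{FWW,XH}. Building on the stochastic SIS equation of \citet{Gray} and its controlled version in \citet{TY}, \citet{Na} let a decision maker both protect the nodes and speed up their recovery. They compute the optimal strategy with the policy improvement algorithm of \citet{Howard}. Their Theorem 4.1 states that, for a suitable initial guess, the iterates $v_n$ and the value function $V$ satisfy
\begin{equation}\label{eq:old}
|v_n(x)-V(x)|^2\le C(x,\delta)\,q^n\qquad\text{for some }q\in(0,1),
\end{equation}
where $\delta$ is the discount rate.

Policy improvement has long been understood as a form of Newton's method \citep{BK,PB}. For diffusions on bounded domains, \citet{MJ} prove local quadratic convergence and \citet{IRZ} prove superlinear convergence. On a finite horizon, \citet{KSS} obtain a global exponential rate from backward stochastic differential equations, and \citet{Gomes} obtain global exponential and local quadratic rates for viscous Hamilton--Jacobi equations. On an infinite horizon, with entropy regularization and a large discount rate, \citet{TWZ} prove an exponential rate and \citet{MWZ} a rate $q^{2^n}$. \citet{WZ} allow unbounded coefficients and controlled volatility, and obtain algebraic rates, again for a large discount rate. All of these diffusion results assume nondegenerate noise. The closest work on a degenerate model is \citet{WWY}, who prove convergence by compactness, for every discount rate, in an entropy-regularized Wright--Fisher model where every action pushes the state away from both endpoints.

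The SIS problem lies outside these frameworks. The proof of \eqref{eq:old} follows \citet{KSS} and takes $\delta$ large. It also uses Assumption 4.2 of \citet{Na}, which requires a bounded ratio of drift to volatility. That ratio tends to $-\infty$ at full infection for every action. In addition, the mitigation rate is unbounded, and the behaviour at zero infection depends on the control: the drift vanishes there under full protection and points inward otherwise.

We analyse the exact iteration on all of $(0,1)$, with the quadratic costs of \citet{Na}. The initial policy is Lipschitz and fully protective near zero, as is the one used in their computations. Our contributions are the following.
\begin{itemize}
\item The value function is a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation. Its behaviour at zero changes at one value $\alpha_c\in[\alpha_0,\infty]$ of the attack rate, where $\alpha_0$ is explicit (Propositions \ref{prop:V} and \ref{prop:thr}).
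\item The estimate \eqref{eq:old} holds for all parameter values, in particular for every $\delta>0$. For $\alpha\ne\alpha_c$ the factor $q^n$ improves to $\exp(-\lambda^n)$, for every $\lambda<2$. For $\alpha\notin[\alpha_0,\alpha_c]$ the values, their derivatives and the controls converge quadratically, uniformly on $(0,1)$ (Theorem \ref{thm:main}).
\item The degeneracy does affect the rate. For $\alpha_0<\alpha<\alpha_c$ the iterates do not converge uniformly, and for $\alpha=\alpha_c>\alpha_0$ the uniform error decays no faster than exponentially (Theorem \ref{thm:sharp}).
\end{itemize}
The main tool is a combination of the error and its derivative that decreases pointwise along the iteration (Lemma \ref{lem:Q}).

Section \ref{sec:2} sets up the model and Section \ref{sec:3} describes the value function. Section \ref{sec:4} states the convergence theorems and applies them to the benchmark of \citet{Na}. Section \ref{sec:5} concludes. The longer proofs are in the appendices.

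\section{The controlled SIS model and its formulation}\label{sec:2}

An action is a pair $u=(\eta,\rho)\in U=[0,1]\times[0,\infty)$. The value $\eta=0$ means full protection, and $\rho$ is the additional recovery rate. The infected fraction follows
\begin{equation}\label{eq:sde}
\mathrm dX_t=b(X_t,u_t)\dd t+\sigma X_t(1-X_t)\dd W_t,\qquad
b(x,u)=(1-x)(\alpha\eta+\beta x\eta^2)-(\gamma+\rho)x,
\end{equation}
where $W$ is a Brownian motion. The running cost is
\[
f(x,u)=a_0+a_Ix+m(x)(1-\eta)^2+a_rx\rho^2,\qquad m(x)=m_0(1-x)+m_1x.
\]
Our $m_0,m_1$ are the $a_m^S,a_m^I$ of \citet{Na}. Throughout, the parameters satisfy only
\[
\alpha,\gamma,\sigma,\delta,a_I,a_r>0,\qquad\beta\ge0,\qquad m_1\ge m_0>0.
\]
Admissible controls are bounded progressively measurable $U$-valued processes, and
\[
J(x;u)=\mathbb E_x\int_0^\infty e^{-\delta t}f(X_t,u_t)\dd t,\qquad V(x)=\inf_uJ(x;u),\qquad x\in(0,1).
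\]
Changing $a_0$ adds the same constant to every cost. We therefore \emph{normalize} $a_0=-m_0$, so that a fully protected system without infection costs nothing. With $A=a_I+m_1-m_0$,
\begin{equation}\label{eq:f}
f=Ax-m(x)\eta(2-\eta)+a_rx\rho^2,\qquad -m_0\le f\le(A+a_r\rho^2)x-m_0\eta .
\end{equation}

We write $\|\cdot\|_I$ for the supremum norm on $I$, and omit $I=(0,1)$. Positive constants $C,c$ may change from line to line and do not depend on $x$ or on the iteration index. Set
\[
\nu(x)=\tfrac12\sigma^2x^2(1-x)^2,\quad \Gamma(p)=\gamma p+\frac{p^2}{4a_r},\quad k=\frac{2m_0}{\alpha},\quad \bar k(x)=\frac{2m(x)}{\alpha(1-x)}=k+\frac{2m_1x}{\alpha(1-x)}.
\]
Let $h(x,u,p)=b(x,u)p+f(x,u)$ and $H(x,p)=\min_{u\in U}h(x,u,p)$.

\begin{lemma}\label{lem:H}
For $x\in(0,1)$ and $p\in\mathbb R$, the unique minimizer $\hat u=(\hat\eta,\hat\rho)$ is
\begin{equation}\label{eq:uhat}
\hat\eta(x,p)=\frac{\alpha(1-x)(\bar k(x)-p^+)^+}{2\,(m(x)+\beta x(1-x)p^+)},\qquad\hat\rho(p)=\frac{p^+}{2a_r}.
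\end{equation}
\begin{enumerate}
\item[(i)] $H$ is $C^1$, with $H_p=b(x,\hat u)$ and $H_x=h_x(x,\hat u,p)$. Both $\hat u$ and $H_p$ are Lipschitz in $p$, uniformly in $x$, and
\begin{equation}\label{eq:rem}
0\le h(x,\hat u(x,p),r)-H(x,r)=\int_p^r\big(H_p(x,p)-H_p(x,z)\big)\dd z\le C(r-p)^2 .
\end{equation}
\item[(ii)] If $p\ge\bar k(x)$, then $\hat\eta=0$ and $H(x,p)=x(A-\Gamma(p))$.
\item[(iii)] If $0\le p\le k$, then $|H(x,p)+m_0(1-p/k)^2|\le Cx$ and $\hat\eta(x,p)\ge c(1-p/k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h$ is a sum of a function of $\eta$ and a function of $\rho$. For $p\ge0$ both are strictly convex quadratics. For $p<0$ the first is decreasing and the second is increasing. This gives \eqref{eq:uhat} and (ii). Part (i) follows from the envelope theorem and $|\partial_p\hat\eta|\le(\alpha+\beta)/m_0$.

In (iii), the minimizers stay in a compact set, on which $|h(x,u,p)-h(0,u,p)|\le Cx$. The function $h(0,\cdot,p)$ has minimum $-m_0(1-p/k)^2$, attained at $\eta=1-p/k$. Finally, the numerator of $\hat\eta$ is at least $2m_0(1-p/k)$ and its denominator is bounded.
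\end{proof}

A \emph{policy} is a bounded, locally Lipschitz map $u:(0,1)\to U$. We write $b^u(x)=b(x,u(x))$, $f^u(x)=f(x,u(x))$ and $L^uw=\nu w''+b^uw'$.

\begin{proposition}\label{prop:eval}
Under any admissible control or policy, $X$ stays in $(0,1)$. The cost of a policy $u$ is the unique bounded $C^2$ solution of $(\delta-L^u)v=f^u$ on $(0,1)$.
\end{proposition}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

\section{The HJB equation and its classical solution}\label{sec:3}

Define $P>0$ and $\alpha_0$ by
\begin{equation}\label{eq:P}
\delta P+\Gamma(P)=A,\qquad\alpha_0=2m_0/P .
\end{equation}
Thus $P-k$ has the sign of $\alpha-\alpha_0$. By Proposition \ref{prop:eval}, the constant policy $(0,P/(2a_r))$ has cost $Px$. Hence $V(x)\le Px$.

\begin{proposition}\label{prop:V}
The value function is a bounded $C^3$ solution of
\begin{equation}\label{eq:hjb}
\delta V=\nu V''+H(x,V')\qquad\text{on }(0,1),
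\end{equation}
and $u^*=(\eta^*,\rho^*)=\hat u(\cdot,V')$ is an optimal policy. Moreover $0\le V'\le\max(P,k)$, and $V$ is nondecreasing in $\alpha$.
\end{proposition}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

The limit $V(0+)$ thus exists and is at most zero. It is negative when a nearly clean system does better by tolerating some infection than by remaining fully protected.

\begin{proposition}\label{prop:thr}
Fix all parameters except $\alpha$. There is $\alpha_c\in[\alpha_0,\infty]$ such that:
\begin{enumerate}
\item[(i)] $V(0+)<0$ for $\alpha<\alpha_c$, and $V(0+)=0$ for $\alpha\ge\alpha_c$.
\item[(ii)] If $\alpha>\alpha_c$, then $\eta^*=0$ near $0$ and $V'(0+)=P>k$. If $\alpha\le\alpha_c$, then $V'\le\bar k$ near $0$.
\item[(iii)] If $a_I\le m_0$, then $\alpha_c=\infty$. If $a_I>m_0$, let $\underline P>0$ solve $\delta\underline P+\Gamma(\underline P)=a_I-m_0$. Then $V(x)\ge\underline Px$ for $\alpha\ge2m_0/\underline P$, and so $\alpha_c\le2m_0/\underline P$.
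\end{enumerate}
If $a_I-m_0$ is positive and small enough, then $\alpha_0<\alpha_c<\infty$.
\end{proposition}
\begin{proof}See Appendix \ref{app:C}.\end{proof}

\section{The algorithm and an example}\label{sec:4}

\subsection{Policy improvement algorithm}

\begin{assumption}\label{ass}
The initial policy $u_0=(\eta_0,\rho_0):[0,1]\to U$ is Lipschitz, and $\eta_0=0$ in a neighbourhood of $0$.
\end{assumption}

\begin{algo}\label{alg}
For $n=0,1,\dots$, let $v_n$ be the cost of $u_n=(\eta_n,\rho_n)$, as in Proposition \ref{prop:eval}, and set $u_{n+1}(x)=\hat u(x,v_n'(x))$.
\end{algo}

This is the iteration treated in the convergence proof of \citet{Na}. Their displayed update for $\rho$ has an extra factor $1/x$. We use the minimizer \eqref{eq:uhat}, as their proof does.

\begin{proposition}\label{prop:wp}
Under Assumption \ref{ass}, every $u_n$ is a policy, $\sup_n\|\rho_n\|<\infty$, and $v_n$ decreases to $V$. The convergence holds in $C^2$ on compact subsets of $(0,1)$.
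\end{proposition}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

Write $e_n=v_n-V\ge0$, and let $\mathcal E_n=e_n+|e_n'|+|u_{n+1}-u^*|$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\delta>0$ be arbitrary.
\begin{enumerate}
\item[(i)] For every $\alpha$ and every $s>0$, there are $C$ and $q\in(0,1)$ such that
\[
e_n(x)+x|e_n'(x)|\le Cx^{-s}q^n\qquad\text{for all }x\in(0,1),\ n\ge0 .
\]
\item[(ii)] If $\alpha\ne\alpha_c$, then for every $\lambda\in(1,2)$ and $K>1$,
\[
\|\mathcal E_n\|_{[K^{-n},1)}\le\exp(-\lambda^n)\qquad\text{for all large }n .
\]
\item[(iii)] If $\alpha<\alpha_0$ or $\alpha>\alpha_c$, there are $C$ and $q\in(0,1)$ such that
\[
\|\mathcal E_{n+1}\|\le C\|\mathcal E_n\|^2\quad\text{and}\quad\|\mathcal E_n\|\le Cq^{2^n}\qquad\text{for all large }n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app:D}; here is its outline. For large $\theta$, the function $\theta e_n-xe_n'$ decreases with $n$ on $(0,1/2]$. For $\alpha\le\alpha_c$ it contracts in a weighted norm, which gives (i). For $\alpha<\alpha_c$, the region of inward drift approaches $0$ faster than any geometric sequence, and the Newton estimate holds there up to a very small error. This gives (ii). In case (iii), the policies eventually behave like $u^*$ on a fixed neighbourhood of $0$.
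\end{proof}

\begin{remark}
Part (i) contains \eqref{eq:old}. The condition $\alpha<\alpha_0$ reads $\delta k+\Gamma(k)>A$, so part (iii) applies to all large discount rates.
\end{remark}

The next theorem shows that (iii) is sharp. By Proposition \ref{prop:thr}, each of its cases occurs.

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{ass} hold. The following bounds hold for all $n$, with suitable $q_1,q_2\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha_c$ and $\rho_0(0)\ne P/(2a_r)$, then $\|e_n'\|\ge cq_1^{2^n}$.
\item[(ii)] If $\alpha_0<\alpha<\alpha_c$, then $e_n(0+)=-V(0+)>0$.
\item[(iii)] If $\alpha=\alpha_c>\alpha_0$, then $cq_1^n\le\|e_n\|\le Cq_2^n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

\subsection{Benchmark example}

Example 4.1 of \citet{Na} has $\alpha=\beta=a_0=m_0=0.5$, $\gamma=0.15$, $\sigma=0.3$, $\delta=0.05$, $m_1=2.5$, $a_I=a_r=5$ and $u_0=(0,0)$. Then $P=10$ and $\underline P=\sqrt{94}-2$, so
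\[
0.1=\alpha_0\le\alpha_c<0.13<\alpha .
\]
Theorem \ref{thm:main}(iii) applies, and by Theorem \ref{thm:sharp}(i) the order of convergence is exactly two. The recursion \eqref{eq:newton} below gives the following boundary errors, to three digits.
\[
\begin{array}{c|cccccc}
n&0&1&2&3&4&5\\\hline
e_n'(0+)&25&8.45&1.74&0.111&5.06\times10^{-4}&1.07\times10^{-8}
\end{array}
\]
Undoing the normalization of $a_0$, we also obtain $\rho^*(0+)=1$ and $20+7.69x\le V(x)\le20+10x$. These give an independent check on numerical solutions.

\section{Conclusion and outlook}\label{sec:5}

When started from a Lipschitz policy that is fully protective near zero, the PIA for the SIS problem converges exponentially on compact sets for all parameters. It does so doubly exponentially except possibly at one attack rate. Whether the convergence is uniform depends on the optimal behaviour at zero infection.

Several questions remain. We have not determined the best pointwise rate at $\alpha=\alpha_c$, or classified the uniform behaviour at $\alpha=\alpha_0$. Our constants depend on the parameters and on $u_0$. We make no claim about other initial policies, inexact policy evaluation, or models with more compartments.

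\appendix

\section{Linear estimates and proof of Proposition \ref{prop:eval}}\label{app:A}

We use an elementary interior estimate. If $I$ is a compact interval of length $|I|$ and $|I||w''|\le M(|w'|+G)$ on $I$ for constants $M,G\ge0$, then the mean value theorem and Gr\"onwall's inequality give
\begin{equation}\label{eq:int}
\|w'\|_I\le C_M\big(\|w\|_I/|I|+G\big).
\end{equation}
In the next two lemmas $Lw=\nu w''+\bb w'$, with $\bb$ continuous. They rest on the classical Lyapunov function and scale density arguments.

\begin{lemma}\label{lem:mp}
Let $I$ be an interval that is closed in $(0,1)$, and suppose $-Mx\le\bb\le M(1-x)$ on $I$. Let $w\in C^2(I)$ be bounded, with $(\delta-L)w\le0$ wherever $w>0$. At each endpoint of $I$ in $(0,1)$, suppose that $w\le0$ or that the outward derivative of $w$ is negative. Then $w\le0$ on $I$.
\end{lemma}

\begin{proof}
Let $\Phi=C-\log x-\log(1-x)$. Then $L\Phi\le2M+\sigma^2<\delta\Phi$ for large $C$. If $w$ is positive somewhere, then for small $\eps>0$ the function $w-\eps\Phi$ has a positive maximum at an interior point. At that point $0<\delta(w-\eps\Phi)<L(w-\eps\Phi)\le0$, a contradiction.
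\end{proof}

The drift of every policy satisfies the hypothesis on $\bb$.

\begin{proof}[Proof of Proposition \ref{prop:eval}]
It\^o's formula gives $\mathbb E_x\Phi(X_{t\wedge\tau})\le\Phi(x)+Ct$ for the exit time $\tau$ from any compact subinterval. So the local strong solution never reaches $0$ or $1$. For a policy $u$, solve $(\delta-L^u)v=f^u$ on $[1/j,1-1/j]$ with zero boundary values. These solutions are bounded by $\|f^u\|/\delta$. By \eqref{eq:int} and the Arzel\`a--Ascoli theorem, a subsequence converges to a bounded $C^2$ solution on $(0,1)$. It\^o's formula and localization identify any such solution with the cost of $u$.
\end{proof}

\begin{lemma}\label{lem:in}
Let $w\in C^2((0,1))$ be bounded, and put $F=Lw/\bb$ where $\bb\neq0$.
\begin{enumerate}
\item[(i)] If $\bb\ge\kappa>0$ on $I=[\xi,\eps]$, then on $[3\xi,\eps]$
\[
\inf_IF-\zeta\le w'\le\sup_IF+\zeta,\qquad\zeta=\big(\|F\|_I+2\|w\|/\xi\big)e^{-\kappa/(3\sigma^2\xi)} .
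\]
\item[(ii)] Suppose $\bb\ge\kappa$ on $I=(0,\eps]$, or $\bb\le-\kappa$ on $I=[1-\eps,1)$. If $F$ is bounded on $I$, then $\inf_IF\le w'\le\sup_IF$ on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $y\in[\xi,2\xi]$ with $|w'(y)|\le2\|w\|/\xi$. The function $(w'(x)-\inf_IF)\exp(\int_y^x\bb/\nu)$ is nondecreasing in $x$, and $\int_{2\xi}^{3\xi}\bb/\nu\ge\kappa/(3\sigma^2\xi)$. This gives the lower bound. Apply it to $-w$ for the upper bound. (ii) Let $\xi\to0$, after the reflection $x\mapsto1-x$ in the second case.
\end{proof}

Let $\theta_0>1$ solve $\frac12\sigma^2\theta_0(\theta_0-1)=\delta$.

\begin{lemma}\label{lem:prot}
Let $\eps\le1/2$ and $0\le r(x)\le M$. Let $w$ and $G$ be bounded, with $\delta w-\nu w''+rxw'=xG$ on $(0,\eps]$. Then $w(0+)=0$ and
\[
\|w'\|_{(0,\eps]}\le C_{\eps,M}\big(\|G\|_{(0,\eps]}+|w(\eps)|\big).
\]
If $G(0+)=0$, then $w'(0+)=0$.
\end{lemma}

\begin{proof}
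For $x\le\xi\le\eps$, Lemma \ref{lem:mp} gives $|w(x)|\le\|G\|_{(0,\xi]}\,x/\delta+|w(\xi)|(x/\xi)^{\theta_0}$. By \eqref{eq:int} on $I=[x/2,x]$, we have $|w'(x)|\le C(\|w\|_I/x+\|G\|_I)$. Take $\xi=\eps$ for the first claims. For the last, let $x\to0$ and then $\xi\to0$.
\end{proof}

\begin{lemma}\label{lem:slope}
Let $v$ be the cost of a policy $u=(\eta,\rho)$.
\begin{enumerate}
\item[(i)] If $v'(x)>p\ge0$, then $\delta v(x)\ge\inf_{0<y\le x}H(y,p)$.
\item[(ii)] There are $B,c>0$, independent of $u$, such that $v(x)\le-Bx$ implies
\[
\hat\eta(x,v'(x))\ge c\sqrt{|v(x)|}\qquad\text{and}\qquad b\big(x,\hat u(x,v'(x))\big)\ge c\sqrt{|v(x)|} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For small $\eps>0$, the function $v(y)-py-\eps\log y$ attains its minimum over $(0,x]$ at an interior point $y$. There $v(y)\le v(x)$, $v'(y)=p+\eps/y$ and $v''(y)\ge-\eps/y^2$. The equation for $v$ gives
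\[
\delta v(x)\ge\delta v(y)\ge H(y,p)-\eps\big(\tfrac12\sigma^2+\gamma+\|\rho\|\big).
\]
Let $\eps\to0$.

(ii) Put $\tau=-v(x)$, so that $Bx\le\tau\le m_0/\delta$. Let $p=k(1-\sqrt{\delta\tau/(2m_0)})\in(0,k)$. For large $B$, Lemma \ref{lem:H}(iii) gives $\inf_{y\le x}H(y,p)\ge-\delta\tau/2-Cx>-\delta\tau$. Hence $v'(x)\le p$ by (i), and $\hat\eta\ge c\sqrt\tau$ by Lemma \ref{lem:H}(iii). Also $x\le1/2$, so the drift is at least $\alpha c\sqrt\tau/2-(\gamma+k/(2a_r))\tau/B$. This exceeds $\alpha c\sqrt\tau/4$ for large $B$.
\end{proof}

\section{Proofs of Propositions \ref{prop:V} and \ref{prop:wp}}\label{app:B}

Write $b_n,f_n,L_n$ for the objects attached to $u_n$, and $b^*,L^*$ for those attached to $u^*$. Let $d_n=v_n-v_{n+1}$. Whenever $u_n$ and $u_{n+1}$ are policies,
\begin{equation}\label{eq:d}
(\delta-L_{n+1})d_n=R_n:=h(x,u_n,v_n')-H(x,v_n')=\delta v_n-\nu v_n''-H(x,v_n')\ge0,
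\end{equation}
so $d_n\ge0$ by Lemma \ref{lem:mp}. By Lemma \ref{lem:prot}, $v_0'$ is bounded near $0$ and $v_0\le M_0x$ for some $M_0>0$. Fix $x_+\in(1/2,1)$ such that
\begin{equation}\label{eq:xplus}
b(x,u)\le-(\gamma/2+\rho)x\qquad\text{for }x\ge x_+,\ u\in U .
\end{equation}

\emph{Step 1: an upper bound on $v_n'$.} Suppose that $u_n$ is a policy and $v_n\le M_0x$. The constants in this step do not depend on $\|\rho_n\|$. We use an estimate of Bernstein--Nagumo type. Let $\bar p=\bar k(x_+)$. At any $x\le x_+$ with $v_n'(x)>\bar p$, Lemmas \ref{lem:H}(ii) and \ref{lem:slope}(i) and the inequality $R_n\ge0$ give
\[
|v_n(x)|\le Cx,\qquad xv_n''(x)\le Cv_n'(x)^2 .
\]
Fix such an $x$. Let $y$ be the least point of $[x/2,x]$ such that $v_n'>\bar p$ on $(y,x]$. Then $|v_n|\le Cx$ on $[y,x]$. Some $z\in[y,x]$ has $v_n'(z)\le C$: either $v_n'(y)=\bar p$, or $y=x/2$ and the mean value theorem applies. Therefore
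\[
\log\frac{v_n'(x)}{v_n'(z)}\le\frac Cx\int_z^xv_n'\le C,
\]
and $v_n'\le C$ on $(0,x_+]$. On $[x_+,1)$ we have $L_nv_n/b_n=(f_n-\delta v_n)/|b_n|$. So \eqref{eq:xplus} and Lemma \ref{lem:in}(ii) give
\begin{equation}\label{eq:right}
-C\le v_n'\le a_r\|\rho_n\|+C\qquad\text{on }[x_+,1).
\end{equation}
Thus $u_{n+1}$ is a policy with $\|\rho_{n+1}\|\le\frac12\|\rho_n\|+C$, and $v_{n+1}\le v_n\le M_0x$. By induction the algorithm is well defined, and $u_n,b_n,f_n$ are uniformly bounded.

\emph{Step 2: the limit.} Since $v_n\ge-m_0/\delta$, the sequence decreases to a bounded function $v$. By \eqref{eq:int} it is locally bounded in $C^2$, so it converges locally in $C^1$. Hence $u_n\to\hat u(\cdot,v')$ locally uniformly, and the equations for $v_n$ give local $C^2$ convergence. So $v$ solves \eqref{eq:hjb} and $\hat u(\cdot,v')$ is a policy. It\^o's formula gives $v\le J(\cdot\,;u)$ for every admissible $u$, with equality for this policy. Thus $v=V$. It is $C^3$ because $H$ is $C^1$.

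\emph{Step 3: the remaining claims.} Fix an admissible control. Increase the initial state or $\alpha$ in \eqref{eq:sde}. The change in $X$ solves a linear equation with bounded coefficients, nonnegative initial value and nonnegative forcing, so it is nonnegative. Since $f_x>0$, $V$ is nondecreasing in $x$ and in $\alpha$.

For $p\ge k$, the numerator of $\hat\eta$ in \eqref{eq:uhat} is at most $2m_1x$, so $\beta(1-x)p\hat\eta\le m_1$. As $\alpha p\ge2m_0$,
\[
H_x(x,p)=A-\Gamma(p)+\hat\eta\big[\beta(1-2x)p\hat\eta-\alpha p-(m_1-m_0)(2-\hat\eta)\big]\le A-\Gamma(p).
\]
Let $w=V'-\max(P,k)$, which is bounded. Differentiating \eqref{eq:hjb} and using \eqref{eq:P}, we get $\delta w\le\nu w''+(\nu'+b^*)w'$ wherever $w>0$. Lemma \ref{lem:mp} gives $w\le0$.\qed

\section{Proof of Proposition \ref{prop:thr}}\label{app:C}

We write $V_\alpha$ and $H^\alpha$ when $\alpha$ varies. Call a bounded $C^2$ function $Y$ a subsolution if $\delta Y\le\nu Y''+H(x,Y')$. Then $(\delta-L^*)(Y-V)\le0$, so $Y\le V$ by Lemma \ref{lem:mp}.

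\emph{Step 1: part (i).} We have $V(0+)<0$ if and only if $J(x;u)<0$ for some $x$ and some admissible $u$. For fixed $x$ and $u$, this cost is continuous and nondecreasing in $\alpha$. So the set of such $\alpha$ has the form $(0,\alpha_c)$. Next,
\begin{equation}\label{eq:liminf}
V(0+)=0\quad\Longrightarrow\quad\liminf_{x\to0}V'(x)\ge k .
\end{equation}
Indeed, for a constant policy $u=(\eta,0)$ with $\eta>0$, we have
\[
L^uV/b^u\ge(\delta V-f^u)/b^u\longrightarrow m_0(2-\eta)/\alpha\qquad(x\to0).
\]
Apply Lemma \ref{lem:in}(ii) on shrinking intervals and let $\eta\to0$. Since $V\le Px$, \eqref{eq:liminf} shows that $V(0+)=0$ forces $P\ge k$. Hence $\alpha_c\ge\alpha_0$.

\emph{Step 2: a dichotomy.} We claim that either $V'\le\bar k$ near $0$, or
\begin{equation}\label{eq:S}
\eta^*=0\text{ near }0,\qquad V(0+)=0,\qquad V'(0+)=P>k .
\end{equation}
If $P\le k$, the first alternative holds by Proposition \ref{prop:V}. If $P>k$, then $\bar k<P$ near $0$. At any zero of $V'-\bar k$ in that neighbourhood,
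\[
\nu V''=\delta V-x(A-\Gamma(\bar k))\le x\big(\Gamma(\bar k)-\Gamma(P)\big)<0 .
\]
As $\bar k$ is increasing, there is at most one such zero. So $V'-\bar k$ has constant sign near $0$. If it is positive, then $\eta^*=0$ there, and $w=Px-V$ satisfies the equation of Lemma \ref{lem:prot} with $r=\gamma+(P+V')/(4a_r)$ and $G=0$. This gives \eqref{eq:S}.

\emph{Step 3: part (ii).} Let $\alpha>\alpha_c$. By monotonicity in $\alpha$ and \eqref{eq:liminf} at $\alpha_c$, we have $\liminf_{x\to0}V_\alpha(x)/x\ge2m_0/\alpha_c>k$. This excludes the first alternative.

Conversely, assume \eqref{eq:S}. Let $w$ be the bounded solution of $(\delta-L^*)w=x$, constructed as in Proposition \ref{prop:eval}. By Lemmas \ref{lem:in}(ii) and \ref{lem:prot}, $w(0+)=0$ and $w'$ is bounded. Put $Y=V-\eps w$ and $\alpha'=\alpha-\eps^2$. For small $\eps$,
\[
H^{\alpha'}(x,Y')\ge H^\alpha(x,V')-\eps b^*w'-C\eps^2x .
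\]
On a fixed neighbourhood of $0$ this follows from Lemma \ref{lem:H}(ii), because $V'(0+)>k$. Elsewhere $x$ is bounded below, and it follows from \eqref{eq:rem} and $|H^{\alpha'}(x,p)-H^\alpha(x,p)|\le\eps^2|p|$. Consequently
\[
\delta Y-\nu Y''-H^{\alpha'}(x,Y')\le-\eps x+C\eps^2x\le0 .
\]
So $V_{\alpha'}(0+)\ge Y(0+)=0$, and $\alpha>\alpha'\ge\alpha_c$.

\emph{Step 4: part (iii).} If $a_I\le m_0$, the policy $(1,0)$ has running cost $a_Ix-m_0<0$, so $\alpha_c=\infty$. If $a_I>m_0$, take $\alpha=2m_0/\underline P$, so that $k=\underline P$. Since $m(x)\ge m_1x$,
\[
h(x,u,k)\ge x(A-\Gamma(k))+m(x)\eta^2-2m_1x\eta\ge x(A-\Gamma(k)-m_1)=\delta kx .
\]
Thus $\underline Px$ is a subsolution. Larger $\alpha$ follow by monotonicity.

Finally, take $a_I=m_0$ and fix $x$ and $\alpha>\alpha_0$. The inequality $J(x;(1,0))<0$ persists when $a_I$ increases slightly, while $\alpha_0$ decreases. Then $\alpha_0<\alpha<\alpha_c<\infty$.\qed

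\section{Convergence of the PIA}\label{app:D}

\subsection{Preliminary lemmas}

The error solves
\begin{equation}\label{eq:e}
(\delta-L_{n+1})e_{n+1}=g_n:=h(x,u_{n+1},V')-H(x,V').
\end{equation}
The functions $g_n$ are uniformly bounded. By \eqref{eq:rem} and $h(x,u_{n+1},v_n')\le h(x,u^*,v_n')$,
\begin{equation}\label{eq:g}
0\le g_n\le C|e_n'|^2,\qquad g_n\le(b^*-b_{n+1})e_n' .
\end{equation}
Since the drifts are uniformly bounded, for each $\kappa>0$ there are $\vartheta\in(0,1)$ and $C$ such that
\begin{align}
-\vartheta(e_n')^--C(e_n')^+&\le\frac{L_{n+1}e_{n+1}}{b_{n+1}}\le Ce_{n+1}&&\text{where }b^*,b_{n+1}\ge\kappa,\label{eq:pos}\\
-Ce_{n+1}&\le\frac{L_{n+1}e_{n+1}}{b_{n+1}}\le\vartheta(e_n')^++C(e_n')^-&&\text{where }b^*,b_{n+1}\le-\kappa.\label{eq:neg}
\end{align}
Here we used $-C\le1-b^*/b_{n+1}\le\vartheta$ in both cases.

\begin{lemma}\label{lem:right}
Let $I=[\eps,1)$ with $0<\eps\le1/2$. Then $\|e_n\|_I+\|e_n'\|_I\to0$, and
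\[
\|e_{n+1}'\|_I\le C_\eps\big(\|e_{n+1}\|_I+\|e_n'\|_I^2\big).
\]
If $b^*,b_n\ge\kappa>0$ on a fixed neighbourhood of $0$ for all large $n$, the same holds with $I=(0,1)$ for large $n$.
\end{lemma}

\begin{proof}
On compact intervals use Proposition \ref{prop:wp} and \eqref{eq:int}. On $[x_+,1)$, the inequality follows from Lemma \ref{lem:in}(ii) and \eqref{eq:g}. The $e_n$ are uniformly Lipschitz there by \eqref{eq:right}, so they tend to zero uniformly. Lemma \ref{lem:in}(ii) and \eqref{eq:neg} then give $\|(e_n')^-\|_{[x_+,1)}\to0$. They also show that the finite number $\ell=\limsup_n\|(e_n')^+\|_{[x_+,1)}$ satisfies $\ell\le\vartheta\ell$, so $\ell=0$.

For the last claim, Lemma \ref{lem:in}(ii) and \eqref{eq:e} bound $e_n'$ uniformly near $0$ for large $n$. Repeat the argument with \eqref{eq:pos}.
\end{proof}

Fix constants $\mu$ and $\theta>2$ with
\begin{equation}\label{eq:theta}
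\mu=1+\gamma+\sup_n\|\rho_n\|+\frac{\bar k(1/2)}{2a_r},\qquad\frac{\sigma^2}8\Big(\frac\theta2-1\Big)\ge\mu+\delta .
\end{equation}
On $(0,1/2]$ we have $b_n\ge-\mu x$ and $\sigma^2/8\le\nu/x^2\le\sigma^2/2$. Therefore
\begin{equation}\label{eq:power}
(\delta-L_n)x^{\theta/2}\le0\qquad\text{on }(0,1/2].
\end{equation}

\begin{lemma}\label{lem:Q}
Let $Q_n=\theta e_n-xe_n'$. On $(0,1/2]$,
\[
Q_n-Q_{n+1}\ge\max(d_n,x|d_n'|),\qquad Q_n\ge\max(e_n,x|e_n'|).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:d}, \eqref{eq:power} and Lemma \ref{lem:mp}, $d_n(y)\ge d_n(x)(y/x)^{\theta/2}$ for $y\le x\le1/2$. Differentiating at $y=x$ gives $xd_n'\le\frac\theta2d_n$. Together with $d_n\ge0$, this yields $\theta d_n-xd_n'\ge\max(d_n,x|d_n'|)$, the first claim. Summing over the indices from $n$ onward gives the second, by Proposition \ref{prop:wp}.
\end{proof}

At $x=0$ the algorithm reduces to Newton's method for \eqref{eq:P}. Define
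\[
\Pi(r)=\frac{A+a_rr^2}{\delta+\gamma+r}=P+\frac{a_r(r-P/(2a_r))^2}{\delta+\gamma+r},\qquad P_0=\Pi(\rho_0(0)),\qquad P_{n+1}=\Pi\Big(\frac{P_n}{2a_r}\Big).
\]
Then $P_n$ decreases to $P$, since $P_0\ge P$ and
\begin{equation}\label{eq:newton}
P_{n+1}-P=\frac{(P_n-P)^2}{4a_r(\delta+\gamma)+2P_n}.
\end{equation}

\begin{lemma}\label{lem:P}
If $P_j>k$ for all $j<n$, then $\eta_n=0$ near $0$, $v_n(0+)=0$, and $v_n'(0+)=P_n=\Pi(\rho_n(0+))$. In particular, this holds for all $n$ when $\alpha>\alpha_0$.
\end{lemma}

\begin{proof}
Suppose $\eta_n=0$ near $0$ and $P_n=\Pi(\rho_n(0+))$, as is true for $n=0$. Apply Lemma \ref{lem:prot} to $v_n-P_nx$, with $r=\gamma+\rho_n$ and $G=A+a_r\rho_n^2-P_n(\delta+\gamma+\rho_n)$. Since $G(0+)=0$, we get $v_n(0+)=0$ and $v_n'(0+)=P_n$. If $P_n>k$, then \eqref{eq:uhat} gives the hypothesis for $n+1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(iii)}

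By \eqref{eq:e}, \eqref{eq:g} and Lemma \ref{lem:mp}, $\|e_{n+1}\|\le C\|e_n'\|^2$. Also $|u_{n+1}-u^*|\le C|e_n'|$. So it suffices to prove
\begin{equation}\label{eq:goal}
\|e_n'\|\to0,\qquad\|e_{n+1}'\|\le C\big(\|e_{n+1}\|+\|e_n'\|^2\big)\quad\text{for large }n .
\end{equation}

\paragraph{The case $\alpha>\alpha_c$.}
By Lemma \ref{lem:P} and Proposition \ref{prop:thr}(ii), $Q_n/x$ extends continuously to $[0,1/2]$, with value $(\theta-1)(P_n-P)$ at $0$. These functions decrease pointwise to zero, hence uniformly by Dini's theorem. Lemmas \ref{lem:Q} and \ref{lem:right} give $\|e_n'\|\to0$.

Since $V'(0+)>k$, there is a fixed interval $(0,\eps]$ on which $V',v_n'\ge\bar k$ for all large $n$. On it, $\eta_{n+1}=0$ and $g_n=x|e_n'|^2/(4a_r)$. Lemmas \ref{lem:prot} and \ref{lem:right} now give \eqref{eq:goal}.

\paragraph{The case $\alpha<\alpha_0$.}
We show that $\limsup_{x\to0}v_n(x)<0$ for some $n$. By monotonicity and Lemma \ref{lem:slope}(ii), the last claim of Lemma \ref{lem:right} then applies and gives \eqref{eq:goal}. Put
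\[
S_n=\theta v_n/x-v_n',\qquad\ell_n=\frac1{\theta-1}\limsup_{x\to0}S_n(x)\in[-\infty,\infty).
\]
By Lemma \ref{lem:Q}, $S_n-S_{n+1}\ge\max(d_n/x,|d_n'|)$, so $\ell_n$ is nonincreasing. Integrating $-(x^{-\theta}v_n)'=x^{-\theta}S_n$ gives
\begin{equation}\label{eq:ell}
\limsup_{x\to0}v_n(x)/x\le\ell_n .
\end{equation}

\emph{Step 1: some $\ell_n$ is below $k$.} As $P<k$, there is a first $N$ with $P_N\le k$. Lemma \ref{lem:P} gives $\ell_N=P_N$, so only the case $P_N=k$ needs an argument. In that case $\rho_N(0+)\ne P_N/(2a_r)=\rho_{N+1}(0+)$, since equality would give $P_{N+1}=P_N$ and hence $P_N=P$. Thus
\[
R_N\ge a_rx(\rho_N-\rho_{N+1})^2\ge cx\qquad\text{on some }(0,\eps].
\]
We have $d_N(\eps)>0$, because $(\delta-L_{N+1})d_N\le0$ at any zero of the nonnegative function $d_N$. Also $(\delta-L_{N+1})x\le(\delta+\mu)x$. Lemma \ref{lem:mp} gives $d_N\ge c'x$ on $(0,\eps]$ for some $c'>0$. So in all cases $\ell_{N+1}<k_1$ for some $k_1\in(0,k)$.

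\emph{Step 2: $\ell_n\to-\infty$.} Let $n\ge N$, and suppose that $\ell=\ell_{n+1}$ is finite. There is a sequence $x\to0$ along which $S_{n+1}\to(\theta-1)\ell$ and $xS_{n+1}'\to0$. Indeed, if $S_{n+1}$ has a limit at $0$, use the mean value theorem in $\log x$; otherwise use local maxima. Write $v=v_{n+1}$ and $z=\ell-v/x$. Along this sequence $z\ge-o(1)$ by \eqref{eq:ell}, and
\[
v'=\ell-\theta z+o(1)\le k_1,\qquad xv''=\theta(v'-v/x)+o(1)=-\theta(\theta-1)z+o(1).
\]
By \eqref{eq:theta},
\[
\frac{\delta v-\nu v''}x=\delta\ell+\Big(\frac\nu{x^2}\theta(\theta-1)-\delta\Big)z+o(1)\ge\delta\ell-o(1).
\]
The action $u=(1-k_1/k,0)$ has positive drift near $0$, so $H(x,v')\le h(x,u,k_1)\to-m_0(1-k_1/k)^2$. By \eqref{eq:d}, $\liminf R_{n+1}\ge m_0(1-k_1/k)^2$ along the sequence. On the other hand, $R_{n+1}\le C|d_n'|^2$ by \eqref{eq:rem}. Hence $|d_n'|\ge c$ along the sequence, and $\ell_n\ge\ell_{n+1}+c/(\theta-1)$ with $c$ independent of $n$.

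\emph{Step 3: conclusion.} By \eqref{eq:ell}, some $n$ has $v_n\le-Bx$ near $0$. Lemma \ref{lem:slope}(ii) gives $\eta_{n+1},b_{n+1}\ge c\sqrt x$ there. Let $\phi=1+4\delta\sqrt x/c$. On a small interval $(0,\eps]$ we have $f_{n+1}\le0$ by \eqref{eq:f}, and $(\delta-L_{n+1})\phi\le-\delta+C\sqrt x\le0$. Also $v_{n+1}(\eps)<0$. Lemma \ref{lem:mp} gives $v_{n+1}\le-c'\phi\le-c'$ on $(0,\eps]$ for some $c'>0$.\qed

\subsection{Proof of Theorem \ref{thm:main}(i)}

By Lemma \ref{lem:Q}, $Q_n\le Q_0\le C$ on $(0,1/2]$. With \eqref{eq:right}, this shows that $e_n+x|e_n'|$ is uniformly bounded on $(0,1)$. So for $\alpha>\alpha_c$ the claim follows from (iii).

Let $\alpha\le\alpha_c$. By Proposition \ref{prop:thr}(ii), fix $\eps\le1/2$ with $V'\le\bar k$ on $(0,\eps]$. We may assume $s\le1$ and $\sigma^2s\theta\le\delta$. Set
\[
D_n=\sup_{0<x\le\eps}(x/\eps)^sQ_n(x),\qquad F_n=\|e_n'\|_{[\eps,1)} .
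\]

\emph{Step 1.} There is $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:half}
g_n\le\vartheta\,(b_{n+1}+\mu x)\,|e_n'|\qquad\text{at all }x\le\eps\text{ with }e_n'(x)<0 .
\end{equation}
This is the analogue of the halving of Newton's error at a double root. By \eqref{eq:uhat} and \eqref{eq:theta}, for $p\le\bar k(x)$ the function $\phi(p)=H_p(x,p)+\mu x$ lies between two constant multiples of $\bar k(x)-p^++x$. The latter is positive and concave in $p$, so its mean over $[v_n',V']$ is at least half its value at $v_n'$. The mean of $\phi$ over this interval is therefore at least $c\phi(v_n')$. By \eqref{eq:rem}, $g_n=\int_{v_n'}^{V'}(\phi(v_n')-\phi(p))\dd p$, and \eqref{eq:half} follows.

\emph{Step 2.} There is $q_0<1$ such that
\begin{equation}\label{eq:contr}
\theta e_{n+1}(\eps)\le D_{n+1}\quad\Longrightarrow\quad D_{n+1}\le q_0D_n .
\end{equation}
Write $e=e_{n+1}$, $Q=Q_{n+1}$ and $D=D_{n+1}$, and assume $D>0$. Since $Q$ is bounded, the supremum $D$ is attained at some $x\in(0,\eps]$. We evaluate all functions at this point, and put
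\[
t=-xe',\qquad\bar t=-xe_n',\qquad\Delta=|\bar t-t|=x|d_n'| .
\]
Integrate $-(y^{-\theta}e(y))'=y^{-\theta-1}Q(y)\le D\eps^sy^{-\theta-s-1}$ over $[x,\eps]$ and use $\theta e(\eps)\le D$. This gives
\begin{equation}\label{eq:t}
t=Q-\theta e\ge\frac s{\theta+s}\big(1-(x/\eps)^{\theta+s}\big)Q\ge0 .
\end{equation}
Maximality gives $xQ'\ge-sQ$, also when $x=\eps$. Equivalently, $x^2e''\le s\theta e-(\theta-1-s)t$. Inserting this in \eqref{eq:e} and using \eqref{eq:theta}, we find
\begin{equation}\label{eq:glow}
g_n\ge\tfrac12\delta e+(b_{n+1}+\mu x)\,t/x .
\end{equation}
Note that $b_{n+1}+\mu x>0$. If $\bar t\le0$, then $\Delta\ge t$. If $\bar t>0$, then \eqref{eq:half} and \eqref{eq:glow} give $\vartheta\bar t\ge t$. In both cases $t\le C\Delta$. Moreover, \eqref{eq:g} and \eqref{eq:glow} give $xe\le Cxg_n\le C|\bar t|\le C\Delta$.

If $x\le\eps/2$, then $Q\le Ct$ by \eqref{eq:t}. Otherwise $Q=t+\theta e\le C(t+xe)$. Either way, Lemma \ref{lem:Q} gives
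\[
Q(x)\le C\Delta\le C\big(Q_n(x)-Q(x)\big),
\]
which proves \eqref{eq:contr}.

\emph{Step 3.} Suppose instead that $\theta e_{n+1}(\eps)>D_{n+1}$. Since $D_{n+1}\ge Q_{n+1}(\eps)$, we have $e_{n+1}'(\eps)>0$. Lemma \ref{lem:mp} on $[\eps,1)$ then gives $e_{n+1}\le CF_n^2$ there, so $D_{n+1}\le CF_n^2$. In every case the same lemma gives
\[
\|e_{n+1}\|_{[\eps,1)}\le e_{n+1}(\eps)+CF_n^2\le D_n+CF_n^2 .
\]
With Lemma \ref{lem:right}, we obtain
\[
D_{n+1}\le q_0D_n+CF_n^2,\qquad F_{n+1}\le C(D_n+F_n^2),\qquad F_n\to0 .
\]
For small $\omega>0$, the sequence $D_n+\omega F_n$ therefore eventually contracts by the factor $(1+q_0)/2$. The claim follows on $(0,\eps]$ from Lemma \ref{lem:Q}, and on $[\eps,1)$ from $e_n\le D_n+F_n$.\qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

By (iii) we may assume $\alpha<\alpha_c$. Choose $\tau>0$ and $\eps_0\le\min(1/2,\tau/B)$ with $V<-2\tau$ on $(0,\eps_0]$. Let $\kappa=c\sqrt\tau$, with $B,c$ as in Lemma \ref{lem:slope}(ii). Then $b^*\ge\kappa$ on $(0,\eps_0]$. Write $I_n(K)=[K^{-n},\eps_0]$.

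\emph{Step 1: for every $K>1$, $b_n\ge\kappa$ on $I_n(K)$ for large $n$.}
Let $\eps\le\eps_0$ be small, depending on $K$. Choose $N$ such that $v_n\le-2\tau$ on $[\eps,\eps_0]$ for $n\ge N$. Suppose that $n\ge N$, $y\le\eps$ and $v_n\le-\tau$ on $[y,\eps_0]$. Since $f_n\le Cx$, \eqref{eq:power} and Lemma \ref{lem:mp} give
\[
v_n(x)\le Cy-\tau(x/y)^{\theta/2}\qquad\text{for }x\le y .
\]
Put $\tau'=\frac12\tau(3K)^{-\theta/2}$. For small $\eps$ we get $v_n\le-\tau'\le-Bx$ on $[y/(3K),\eps]$, so $b_{n+1}\ge c\sqrt{\tau'}$ there. Lemma \ref{lem:in}(i) gives $|v_{n+1}'|\le C_K$ on $[y/K,\eps]$, with $C_K$ independent of $n$, $y$ and $\eps$. If also $C_K\eps\le\tau$, then $v_{n+1}\le-\tau$ on $[y/K,\eps_0]$.

By induction $v_n\le-\tau$, and hence $b_{n+1}\ge\kappa$, on $[\eps K^{N-n},\eps_0]$. Applying this with $2K$ in place of $K$ proves the claim.

\emph{Step 2: for every $K>1$, $\|e_n\|_{I_n(K)}+\|e_n'\|_{I_n(K)}\to0$.}
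Apply Lemma \ref{lem:in}(i) to $e_{n+1}$ on $I_n(2K)$. For large $n$ its conclusion covers $I_{n+1}(K)$, and its error $\zeta$ tends to zero.

First, since $g_n$ is bounded, $\limsup_n\|e_n'\|_{I_n(K)}\le C$ with $C$ independent of $K$. Together with locally uniform convergence, this gives $\|e_n\|_{I_n(K)}\to0$ for every $K$. Second, the upper bound in \eqref{eq:pos} gives $\|(e_n')^+\|_{I_n(K)}\to0$ for every $K$. Third, the lower bound shows that $\ell(K)=\limsup_n\|(e_n')^-\|_{I_n(K)}$ satisfies $\ell(K)\le\vartheta\ell(2K)$. As $\ell$ is bounded, it vanishes.

\emph{Step 3: a Newton estimate.} Let $T_n(\xi)=\|e_n\|_{[\xi,1)}+\|e_n'\|_{[\xi,1)}$ and $c_1=\kappa/(10\sigma^2)$. We claim that if $9\xi\le\eps_0$ and $b_{n+1}\ge\kappa$ on $[\xi,\eps_0]$, then
\begin{equation}\label{eq:rec}
T_{n+1}(9\xi)\le C_*E,\qquad E:=T_n(\xi)^2+e^{-c_1/\xi},
\end{equation}
with $C_*$ independent of $n$ and $\xi$. Lemma \ref{lem:in}(i) and \eqref{eq:g} give $e_{n+1}'(3\xi)>-C_1E$ for some constant $C_1$. For large $C_2$, Lemma \ref{lem:mp} applies to $e_{n+1}+C_1Ex-C_2E$ on $[3\xi,1)$. So $e_{n+1}\le C_2E$ there. Now Lemma \ref{lem:in}(i) on $[3\xi,\eps_0]$ and Lemma \ref{lem:right} on $[\eps_0,1)$ give \eqref{eq:rec}.

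\emph{Step 4: iteration.} We may assume $K\ge2$. Choose $\omega\in(0,1)$ with $2^{1-\omega}>\lambda$. For large $n$, put $j=\lceil\omega n\rceil$ and
\[
\xi_i=9^{i-n}K^{-n},\qquad t_i=2C_*T_i(\xi_i),\qquad j\le i\le n .
\]
Then $K_1^{-i}\le\xi_i\le2^{-n}$, where $K_1=(9K)^{1/\omega}$. Step 2 and Lemma \ref{lem:right} give $t_j\le1/2$. Step 1 and \eqref{eq:rec} give $t_{i+1}\le\max(t_i^2,4C_*^2e^{-c_12^n})$. The second entry is below $1$, so
\[
t_n\le\max\big(2^{-2^{n-j}},\,4C_*^2e^{-c_12^n}\big).
\]
Since $\|\mathcal E_n\|_{[K^{-n},1)}\le Ct_n$ and $2^{n-j}\ge\frac122^{(1-\omega)n}$, the claim follows.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

In all three cases $\alpha>\alpha_0$. So Lemma \ref{lem:P} gives $v_n(0+)=0$ and $v_n'(0+)=P_n$ for every $n$. This proves (ii).

In case (i), $e_n'(0+)=P_n-P$ and $P_0>P$. With $c_0=4a_r(\delta+\gamma)+2P_0$, \eqref{eq:newton} gives $P_n-P\ge c_0((P_0-P)/c_0)^{2^n}$.

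In case (iii), $V\ge0$. Theorem \ref{thm:main}(i) gives $e_n\le\min(M_0x,Cq^n/x)\le Cq^{n/2}$, the upper bound. For the lower bound, fix $k_1\in(k,P)$. Choose $P_-<P<P_+$ and $r\in(0,1)$ such that
\[
\delta P_+<A-\Gamma(k_1),\qquad2P_--P_+>k_1,\qquad P(1-r^{\theta_0-1})\ge P_- .
\]
In particular $P_->k_1$. Take $N$ with $P_N<P_+$. By Proposition \ref{prop:thr}(ii), there is $\eps\le1/2$ such that on $(0,\eps]$
\[
\eta_N=0,\qquad V'\le\bar k\le k_1,\qquad v_n\le P_+x\quad(n\ge N).
\]
Let $n\ge N$. At any point of $(0,\eps]$ where $v_n'=k_1$, \eqref{eq:d} gives $\nu v_n''\le x(\delta P_+-A+\Gamma(k_1))<0$. Hence, if $v_n'(y)>k_1$ at some $y\le\eps$, then $v_n'>k_1$ and $\eta_{n+1}=0$ on $(0,y]$.

Suppose that $\eta_n=0$ on $(0,\xi]$, with $\xi\le\eps$. Since $\Pi\ge P$, we have $(\delta-L_n)(Px)\le f_n$ there. Also $(\delta-L_n)x^{\theta_0}\ge0$ there, and $v_n(\xi)\ge0$. Lemma \ref{lem:mp} gives $v_n(x)\ge Px-P\xi(x/\xi)^{\theta_0}$ on $(0,\xi]$. Therefore
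\[
v_n(r\xi)\ge P_-r\xi,\qquad e_n(r\xi)\ge(P_--k_1)r\xi .
\]
The mean slope of $v_n$ on $[r\xi/2,r\xi]$ is at least $2P_--P_+>k_1$. So $\eta_{n+1}=0$ on $(0,r\xi/2]$. By induction we may take $\xi=\eps(r/2)^{n-N}$, which gives the lower bound for $n\ge N$. Smaller $n$ follow from monotonicity.\qed

\end{document}
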